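\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\agg}{\mathcal{A}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof that the Aggregation Closure is Polyhedral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pashkovich, Poirrier and Pulyassary proved that packing and covering integer programs have polyhedral aggregation closures, and more generally polyhedral $k$-aggregation closures. This settled a question of Bodur, Del Pia, Dey, Molinaro and Pokutta. We give a short proof of these results. It takes an extremal counterexample, which exists by Dickson's lemma, and splits it along a finite set of integer points. The proof treats all $k$ at once, allows real data, and shows that the closures are rational polyhedra.
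\end{abstract}

\section{Introduction}

Given a nonnegative matrix $A$ and a nonnegative vector $b$, the feasible region of a \emph{packing} integer program (IP) is
\[
\{x\in\Z^n_+ \,:\, Ax\le b\}.
\]
Each nonnegative multiplier vector $\lambda$ relaxes this region to the knapsack set
\[
\{x\in\Z^n_+ \,:\, \lambda^TAx\le \lambda^Tb\},
\]
called an \emph{aggregation}. Intersecting the convex hulls of all aggregations gives the \emph{aggregation closure}. If each relaxation may use $k$ aggregated inequalities instead of one, the result is the \emph{$k$-aggregation closure}. Reversing the inequalities gives the same notions for \emph{covering} IPs.

These closures are due to Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{BDDMP}. They asked whether the closures are polyhedra, as the Chv\'atal-Gomory closure~\cite{Sch80} and the split closure~\cite{CKS} of a rational polyhedron are, and they confirmed this when $A$ has no zero entry. Pashkovich, Poirrier and Pulyassary~\cite{PPP} settled the general case, for both packing and covering IPs. An independent solution was announced in~\cite{DLZ}. Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ} gave a different proof for packing IPs, and Zhu~\cite{Zhu} gave one for covering IPs. Both of these papers also treat non-polyhedral sets.

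Here we prove the packing and covering theorems again, by one elementary method. The only result we quote is the Minkowski-Weyl theorem~\cite[Section~7.2]{Sch86}, in the following form: if $G\subseteq\Z^n$ is finite, then $\conv(G)$ and $\conv(G)+\R^n_+$ are rational polyhedra. The empty set counts as a rational polyhedron.

\section{Our Technique}

The proof in~\cite{PPP} is an induction on the dimension. Inequalities with a zero coefficient come from lower-dimensional closures. The remaining facets are encoded by $n$-tuples of integer points and compared through Dickson's lemma, and the covering case needs a further argument for infinite increasing sequences of tuples. The proof in~\cite{DGLZ} combines Higman's lemma~\cite{Hig} with induction on the dimension to show that the downward closed subsets of $\Z^n_+$ are well-quasi-ordered. It then passes to rational data and applies Meyer's theorem~\cite{Mey}. That route does not reach covering IPs, for which Zhu~\cite{Zhu} analyzes the extreme rays of the closed cone generated by all cuts.

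We work with the family of relaxations rather than with the cuts. If the closure of a family is not polyhedral and the family is split into finitely many parts, then the closure of some part is not polyhedral. So it is enough to choose an extremal counterexample and find a suitable way to split it. For packing, we make the union of the family minimal, and split according to which point of one fixed member is missing. For covering, we make the intersection of the family maximal, and split according to which integer point below one fixed hyperplane is present. No facets, lower-dimensional closures or limits of cuts appear, and neither Higman's lemma nor Meyer's theorem is needed.

Several ingredients are known. Dickson's lemma~\cite{Dic} was used for cutting-plane closures by Averkov~\cite{Ave}, and the extremal choice is the usual Noetherian induction. The splitting in Lemma~\ref{lem:down} is adapted from Maclagan's proof that antichains of artinian monomial ideals are finite~\cite[Lemma~5.1]{Mac}. Our point for packing IPs is that this easy case, which concerns only finite sets, already suffices. The description of $\conv(U)$ in Lemma~\ref{lem:up} is standard; see for example~\cite[Proposition~2]{Zhu}. The splitting in that lemma is our main contribution, and to our knowledge it is new.

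\section{Packing Integer Programs}

Let $A\in\R^{m\times n}_+$ and $b\in\R^m_+$, and let $Q:=\{x\in\R^n_+ : Ax\le b\}$. The aggregation closure of this formulation is
\[
\agg(Q):=\bigcap_{\lambda\in\R^m_+}\conv\{x\in\Z^n_+ \,:\, \lambda^TAx\le\lambda^Tb\}.
\]

\begin{theorem}\label{thm:pack}
The aggregation closure of a packing IP is a rational polyhedron.
\end{theorem}

We begin with the tools shared by the packing and covering proofs. Vectors are compared coordinatewise, and sets are compared by inclusion.

\begin{definition}
A set $U\subseteq\Z^n_+$ is an \emph{upset} if $U+\Z^n_+\subseteq U$. A \emph{downset} is the complement in $\Z^n_+$ of an upset.
\end{definition}

Any intersection of upsets is an upset, and any union of downsets is a downset.

\begin{lemma}[Dickson~\cite{Dic}]\label{lem:dickson}
Every nonempty collection of upsets has a maximal member, and every nonempty collection of downsets has a minimal member. Every upset equals $G+\Z^n_+$ for some finite $G\subseteq\Z^n_+$.
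\end{lemma}

\begin{proof}
A nonempty collection of upsets without a maximal member contains an infinite chain $U_1\subsetneq U_2\subsetneq\cdots$. Pick $p^t\in U_{t+1}\setminus U_t$ for each $t$. Every infinite sequence in $\Z_+$ has an infinite nondecreasing subsequence. Applying this to each coordinate in turn, we find $s<t$ with $p^s\le p^t$. Since $p^s\in U_{s+1}\subseteq U_t$, we get $p^t\in U_t$, a contradiction. Taking complements gives the claim for downsets. Finally, given an upset $U$, a maximal set of the form $G+\Z^n_+$ with $G\subseteq U$ finite must equal $U$.
\end{proof}

\begin{definition}
For a family $\F$ of subsets of $\Z^n_+$, let
\[
C(\F):=\bigcap_{R\in\F}\conv(R),
\]
where $C(\emptyset):=\R^n_+$. We call $\F$ \emph{bad} if $C(\F)$ is not a rational polyhedron.
\end{definition}

A bad family is nonempty. Moreover, $C(\F\cup\F')=C(\F)\cap C(\F')$, and so
\begin{equation}\label{eq:split}
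\text{if a union of finitely many families is bad, then one of them is bad.}
\end{equation}

\begin{lemma}\label{lem:down}
No family of finite downsets is bad.
\end{lemma}

\begin{proof}
Suppose otherwise. By Lemma~\ref{lem:dickson}, among all bad families of finite downsets there is one, $\F$, whose union $D$ is minimal. Fix $B\in\F$. Each member of $\F$ either contains $B$ or misses a point of $B$. Thus $\F$ is the union of the finitely many families
\[
\F':=\{R\in\F : B\subseteq R\}
\qquad\text{and}\qquad
\F_p:=\{R\in\F : p\notin R\},\quad p\in B.
\]
The family $\F'$ is not bad, because $C(\F')=\conv(B)$. No $\F_p$ is bad, because its union lies in $D\setminus\{p\}\subsetneq D$. This contradicts~\eqref{eq:split}.
\end{proof}

The remaining step is the same for any number of aggregated inequalities. For an integer $k\ge1$ and $\Lambda\in\R^{m\times k}_+$, let
\[
R^\Lambda:=\{x\in\Z^n_+ \,:\, \Lambda^TAx\le\Lambda^Tb\}.
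\]
The $k$-aggregation closure is $\agg_k(Q):=C(\{R^\Lambda : \Lambda\in\R^{m\times k}_+\})$, so that $\agg_1(Q)=\agg(Q)$.

\begin{theorem}\label{thm:packk}
For each $k\ge1$, the $k$-aggregation closure of a packing IP is a rational polyhedron.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:pack} and~\ref{thm:packk}]
For $J\subseteq\{1,\ldots,n\}$, let $\F_J$ consist of the sets $R^\Lambda$ for which the nonzero columns of $\Lambda^TA$ are exactly those indexed by $J$. By~\eqref{eq:split}, it suffices to show that no $\F_J$ is bad. If $J=\emptyset$, then $C(\F_J)=\R^n_+$, so let $J\ne\emptyset$.

Since $\Lambda^TA\ge0$, the inequalities defining a member of $\F_J$ bound every variable in $J$ and involve no other variable. Listing the coordinates in $J$ first, we therefore have $\F_J=\{S\times\Z_+^{n-|J|} : S\in\mathcal S\}$ for a family $\mathcal S$ of finite downsets in $\Z^{|J|}_+$. Hence $C(\F_J)=C(\mathcal S)\times\R_+^{n-|J|}$, which is a rational polyhedron by Lemma~\ref{lem:down}.
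\end{proof}

\section{Covering Integer Programs}

With $A\in\R^{m\times n}_+$ and $b\in\R^m_+$ as before, now let $Q:=\{x\in\R^n_+ : Ax\ge b\}$ and
\[
\agg(Q):=\bigcap_{\lambda\in\R^m_+}\conv\{x\in\Z^n_+ \,:\, \lambda^TAx\ge\lambda^Tb\}.
\]

\begin{theorem}\label{thm:cov}
The aggregation closure of a covering IP is a rational polyhedron.
\end{theorem}

The only property of the aggregations that we need is that they are upsets.

\begin{lemma}\label{lem:up}
No family of upsets is bad.
\end{lemma}

\begin{proof}
Suppose otherwise. By Lemma~\ref{lem:dickson}, among all bad families of upsets there is one, $\F$, whose intersection $U$ is maximal. By the same lemma, $U=G+\Z^n_+$ with $G$ finite, so $\conv(U)=\conv(G)+\R^n_+$ is a rational polyhedron. It is contained in $C(\F)$, and $\F$ is bad, so there is a point $x^\star\in C(\F)\setminus\conv(U)$.

Choose $a\in\R^n_+$ and $\beta\in\R$ such that
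\begin{equation}\label{eq:sep}
a^Tx^\star<\beta
\qquad\text{and}\qquad
a^Tx\ge\beta\ \text{ for all }x\in U.
\end{equation}
If $U=\emptyset$, take $a=0$ and $\beta=1$. Otherwise, take any inequality separating $x^\star$ from $\conv(U)$; it has $a\ge0$ because $U$ is a nonempty upset. Since $U\subseteq\R^n_+$, adding a small $\varepsilon>0$ to every entry of $a$ preserves~\eqref{eq:sep}. So we may assume that all entries of $a$ are positive. Then
\[
B:=\{p\in\Z^n_+ \,:\, a^Tp<\beta\}
\]
is finite and disjoint from $U$.

Every $R\in\F$ contains a point of $B$, because $x^\star\in\conv(R)$ and $a^Tx^\star<\beta$. Thus $\F$ is the union of the finitely many families
\[
\F_p:=\{R\in\F : p\in R\},\quad p\in B.
\]
By~\eqref{eq:split}, some $\F_p$ is bad. Its intersection contains $U\cup\{p\}\supsetneq U$, which contradicts the maximality of $U$.
\end{proof}

For an integer $k\ge1$ and $\Lambda\in\R^{m\times k}_+$, now let
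\[
R^\Lambda:=\{x\in\Z^n_+ \,:\, \Lambda^TAx\ge\Lambda^Tb\}.
\]
As before, $\agg_k(Q):=C(\{R^\Lambda : \Lambda\in\R^{m\times k}_+\})$ and $\agg_1(Q)=\agg(Q)$.

\begin{theorem}\label{thm:covk}
For each $k\ge1$, the $k$-aggregation closure of a covering IP is a rational polyhedron.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:cov} and~\ref{thm:covk}]
Since $\Lambda^TA\ge0$, every $R^\Lambda$ is an upset. Apply Lemma~\ref{lem:up}.
\end{proof}

We close with an example showing why Lemma~\ref{lem:up} uses the intersection $U$ where Lemma~\ref{lem:down} uses a member of the family. For $t=1,2,\ldots$, the upset $\{x\in\Z^2_+ : tx_1+x_2\ge t\}$ has convex hull $\{x\in\R^2_+ : tx_1+x_2\ge t\}$. These hulls intersect in $\{x\in\R^2_+ : x_1\ge1\}$, whereas any finitely many of them share a point with $x_1=0$. So Lemma~\ref{lem:up} cannot be proved by selecting a finite subfamily with the same closure, as is done for packing IPs in~\cite{DGLZ}.

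\begin{thebibliography}{99}

\bibitem{Ave}
G.~Averkov.
On finitely generated closures in the theory of cutting planes.
\emph{Discrete Optimization}, 9(4):209--215, 2012.

\bibitem{BDDMP}
M.~Bodur, A.~Del Pia, S.~S.~Dey, M.~Molinaro, and S.~Pokutta.
Aggregation-based cutting-planes for packing and covering integer programs.
\emph{Mathematical Programming}, 171:331--359, 2018.

\bibitem{CKS}
W.~Cook, R.~Kannan, and A.~Schrijver.
Chv\'atal closures for mixed integer programming problems.
\emph{Mathematical Programming}, 47:155--174, 1990.

\bibitem{DGLZ}
A.~Del Pia, D.~Gijswijt, J.~Linderoth, and H.~Zhu.
Integer packing sets form a well-quasi-ordering.
\emph{Operations Research Letters}, 49:226--230, 2021. arXiv:1911.12841.

\bibitem{DLZ}
A.~Del Pia, J.~Linderoth, and H.~Zhu.
The aggregation closure for packing and covering polyhedra are polyhedra.
Poster, MIP workshop, Boston, 2019.

\bibitem{Dic}
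L.~E.~Dickson.
Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors.
\emph{American Journal of Mathematics}, 35(4):413--422, 1913.

\bibitem{Hig}
G.~Higman.
Ordering by divisibility in abstract algebras.
\emph{Proceedings of the London Mathematical Society (3)}, 2:326--336, 1952.

\bibitem{Mac}
D.~Maclagan.
Antichains of monomial ideals are finite.
\emph{Proceedings of the American Mathematical Society}, 129:1609--1615, 2001.
Numbering follows arXiv:math/9909168.

\bibitem{Mey}
R.~R.~Meyer.
On the existence of optimal solutions to integer and mixed-integer programming problems.
\emph{Mathematical Programming}, 7:223--235, 1974.

\bibitem{PPP}
K.~Pashkovich, L.~Poirrier, and H.~Pulyassary.
The aggregation closure is polyhedral for packing and covering integer programs.
\emph{Mathematical Programming}, 195:1135--1147, 2022.
Our discussion follows arXiv:1910.03404.

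\bibitem{Sch80}
A.~Schrijver.
On cutting planes.
\emph{Annals of Discrete Mathematics}, 9:291--296, 1980.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{Zhu}
H.~Zhu.
Characterization of the cutting-plane closure.
arXiv:1911.12943, 2019. Also listed under the title \emph{The $k$-aggregation closure for covering sets}.

\end{thebibliography}

\end{document}
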